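# Standby Is No Substitute for Capacity: Tight Bounds for Online Path Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Even, Medina and Patt-Shamir introduced a service model in which requests of unknown duration may wait in "standby" but are never preempted once accepted. Their algorithm is $O(\log n)$-competitive if a request with $k$ stages asks for only an $O(1/(k\log n))$ fraction of any capacity (for $k$ and benefits polynomial in the network size $n$). We prove that this assumption is necessary up to a constant factor, even for randomized algorithms against an oblivious adversary.

More generally, consider unit-demand requests, each asking for a single path within its own set of allowed links. For networks with $n$ nodes, $m\ge n$ links and capacities at least $B$, and benefits up to $b_{\max}\le 2^n$, we show that the optimal randomized competitive ratio is

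$$\Theta\Big(\min\{n^{1/B},\,m^{1/(B+1)}\}\cdot\big(\min\{B,\log n\}+\log b_{\max}\big)\Big).$$

When every link is allowed, we prove lower bounds with smaller exponents, for directed networks of any capacity and for undirected planar networks of unit capacity. All the lower bounds hold even if the arrivals are known in advance. If durations are announced and are at most $T$, then ratio $O(\log T)$ against the integral optimum is achievable for all capacities, given unbounded computation.

## 1 Introduction

Algorithms for online routing usually assume that each request is small compared with the links it uses. In the accept/reject model the reason is well understood: a large request must be answered at once, and a few wrong answers may block the network.

The Acc/Stdby model of Even, Medina and Patt-Shamir [11] removes the need to commit at once. The system may keep requests waiting, examine them together, and accept a good combination later. Nevertheless, the algorithm of [11] inherits a small-demand assumption. It is $O(\log(nkb_{\max}))$-competitive when demands are an $O(1/(k\log(nkb_{\max})))$ fraction of the capacities, where $k$ bounds the length of a request's processing plan. We ask whether standby, possibly with the help of randomization, allows one to weaken this assumption.

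**Our Contributions.** We determine, up to a constant factor, the randomized competitive ratio for unit-demand routing requests with allowed-link sets. The ratio is the expression in the abstract, for all $B\ge1$, $m\ge n$ and $b_{\max}\le2^n$ (Theorems 5 and 8). The lower bound holds against an offline solution that never splits, delays or preempts a request. The upper bound holds in every time step against the fractional optimum.

It follows that for processing plans of length $k$, ratio $O(\log n)$ requires capacity $\Omega(k\log n)$ per unit of demand. Any polylogarithmic ratio requires capacity $\Omega(k\log n/\log\log n)$. We also close the additive $\log k$ gap between the upper and lower bounds of [11] (Theorem 6).

Allowed-link sets are part of the model of [11], but hardness does not depend on them alone. For plain source-destination requests we prove a lower bound of $\Omega(n^{1/(3B+17)}\min\{B,\log n\})$ in directed networks, and of $\Omega(n^{1/3})$ in undirected planar networks of unit capacity (Theorem 7). We do not claim that these two exponents are optimal. We prove no polynomial bound for such requests in undirected networks with $B\ge2$.

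Finally, we show that unpredictable departures are the cause of the hardness. Suppose that all requests leave together, or that durations are announced. Then, for any capacities, the ratio against the integral optimum is logarithmic in the largest feasible benefit or in the longest duration, respectively (Theorem 10). These two algorithms are not claimed to run in polynomial time.

### 1.1 Previous Work

*The Acc/Stdby Model.* The only earlier lower bound we know in this model is $\Omega(\log(nb_{\max}))$ [11]. It adapts the construction of Awerbuch, Azar and Plotkin [1], and its requests all leave together.

*Large Demands in the Accept/Reject Model.* Deterministic trade-offs between demand size and competitive ratio appear in [1, 4, 14]. Bartal, Fiat and Leonardi [6] proved a polynomial randomized lower bound for unit capacities. Closest to our construction is that of Fotakis, Platanos and Tolias [12], who proved an $\Omega((m/\log m)^{1/(B+2)})$ bound for Bayesian online allocation of $m$ items with $B$ copies each. Following a template of [5], they use qualitatively independent partitions to build groups of requests such that each group is feasible, while any $B+1$ requests from distinct groups conflict. We use the same conflict pattern. The bounds of [6, 12] involve no departures, and Theorem 10 shows that such inputs become easy once standby is allowed.

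*Techniques.* Blocking an algorithm with a few surviving requests is familiar from load balancing with unknown durations [3]. Our gadget is a variant of the covering arrays of [9, 10], and we combine it with the nested intervals of [1]. We force routes by the labeling method of Chuzhoy, Guruswami, Khanna and Talwar [8], and by planar crossings as in [6, 13]. The upper bounds use exponential prices [1, 4, 7], the replay argument of [11], random selection of a class [2], and a split into short and long paths [15].

### 1.2 The Obstacle Posed by Standby

Classical randomized lower bounds hide the good solution until it is too late to accept it. With standby this is impossible. Whenever the optimum serves a good set of requests, that set is also waiting in front of the algorithm.

We therefore show the good solutions openly. Each round offers $q$ compatible bundles of requests. At the end of the round they leave, except possibly for one random bundle that lingers. The algorithm cannot tell which bundle this will be, so about a $1/q$ fraction of what it accepts stays in the network. A few lingering requests suffice to block the network, and hence the algorithm collects only $O(1)$ rounds' worth of benefit in total.

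After $q$ rounds, the benefit paid by the lingering requests themselves would start to dominate. To prevent this, every $q$ rounds we double the benefit on offer and halve the length of a round. With $L$ such phases the ratio is $\Omega(qL)$.

## 2 Request Model and Service Model

We use the model of [11]. Logarithms are to base 2, and all hidden constants are absolute.

### 2.1 The Physical Network

The network $N=(V,E)$ has at most $n$ nodes and at most $m$ links, where $2\le n\le m$. It is undirected unless stated otherwise, and it may have parallel links. Each link $e$ has an integer capacity $c_e\ge B\ge1$. Node capacities are taken large enough never to bind.

### 2.2 Request Model

Each request $r$ has a benefit $b_r\in\{1,\dots,b_{\max}\}$. We need only two special cases of the processing-and-routing graphs of [11].

- A *routing request* specifies two distinct nodes and a set $U\subseteq E$ of allowed links. It is served by one simple path in $U$ between these nodes, and it consumes one unit on each link of the path. It is *unrestricted* if $U=E$.
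- A *$k$-chain* consists of at most $k$ consecutive legs, each specified like a routing request, with a processing stage between consecutive legs. All legs must be served, and each traversal of a link consumes one unit.

A set of requests is *feasible* if all of them can be served simultaneously within the capacities. Define

$$Q\triangleq\min\{n^{1/B},m^{1/(B+1)}\},\qquad \Lambda\triangleq\min\{B,\log n\}+\log b_{\max}.$$

Since $m\ge n$, we have $Q\ge n^{1/(B+1)}$.

### 2.3 The Acc/Stdby Service Model

**Input.** Before each time step, some requests depart and some arrive. A request is *active* between its arrival and its departure. Departure times are not announced.

**Output.** In each step the algorithm may accept any active requests, subject to the capacities. An accepted request is served until it departs, and pays $b_r$ for each step of service. The other active requests are in standby.

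**Performance Measure.** We use three benchmarks, $\mathrm{OPT}\le\mathrm{OPT}_{\rm int}\le\mathrm{OPT}_f$.

- $\mathrm{OPT}$ is the best offline solution that serves each request either throughout its lifetime, on a fixed route, or not at all.
- $\mathrm{OPT}_{\rm int}$ chooses a best feasible set of active requests anew in each step.
- $\mathrm{OPT}_f$ does the same, but may serve requests fractionally and over several routes.

An algorithm is *$\rho$-competitive* against a benchmark if, on every fixed input, its expected total benefit is at least $1/\rho$ times that of the benchmark. All our lower bounds are against $\mathrm{OPT}$.

In [11] events are presented one at a time. This does not affect the lower bounds. Replace each of our steps by its events, one at a time, followed by $S$ idle steps. An algorithm for the stretched input gives one for the original input, which holds whatever the former holds at the end of the idle steps. The former earns at most $S$ times as much as the latter, plus a term independent of $S$, while $\mathrm{OPT}$ grows by a factor of at least $S$. Now let $S\to\infty$.

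## 3 Construction of Traps

In this section we isolate the structure behind all our lower bounds, and then construct it for routing requests.

### 3.1 Traps

Let $q,L\ge1$ be integers. There are $qL$ *rounds* $j=0,\dots,qL-1$, and round $j$ belongs to *phase* $\ell(j)\triangleq\lfloor j/q\rfloor$. Each round has $q$ *bundles* $R(j,a)$ of requests, and all bundles are disjoint. The *weight* of $r\in R(j,a)$ is $w(r)\triangleq b_r/2^{\ell(j)}$. A set of requests is *transversal* if it meets at most one bundle of each round.

**Definition 1 (trap).** The bundles form a *$(q,L)$-trap* if the following hold for some $W>0$.

- **(T1)** The union of the bundles of each round is feasible.
- **(T2)** Each bundle has weight $W$.
- **(T3)** Each feasible transversal set has weight at most $2W$.

**Lemma 2.** *On a network with a $(q,L)$-trap, every randomized algorithm has competitive ratio at least $qL/12$. This holds even if it knows all arrivals in advance and may reroute accepted requests.*

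*Proof.* Let $\Delta=2^{L-1}$. The rounds take place in order, and round $j$ lasts $\Delta/2^{\ell(j)}$ steps. All its bundles arrive at its start. A request $r$ served throughout its own round therefore pays $\Delta w(r)$.

Independently for each round, draw one of $q+1$ equally likely outcomes: one of the $q$ bundles *lingers*, or none does. Lingering requests depart at the end of the last round. All other requests depart at the end of their own round.

By (T1), the offline solution can serve all non-lingering requests. By (T2),

$$\mathbb E[\mathrm{OPT}]\ \ge\ qL\cdot qW\cdot\frac q{q+1}\cdot\Delta\ \ge\ \frac{q^2LW\Delta}{2}.\tag{1}$$

Fix a deterministic algorithm, and let $F$ be the set of lingering requests that it ever accepts. This set is transversal. It is also feasible, because all its members are served in the last step. Hence $w(F)\le2W$.

Let $X_j$ be the set of requests of round $j$ that are accepted during round $j$. It is determined by the outcomes of earlier rounds. Given $X_j$, each of its members thus lingers with probability $1/(q+1)$, and so

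$$\frac1{q+1}\sum_j\mathbb E[w(X_j)]\le\mathbb E[w(F)]\le2W .$$

The expected benefit paid by requests during their own rounds is therefore at most $2(q+1)W\Delta$.

Only members of $F$ pay after their own rounds. The rounds after round $j$ have total length at most

$$\Big(q-1+\frac q2+\frac q4+\cdots\Big)\frac{\Delta}{2^{\ell(j)}}=(2q-1)\frac{\Delta}{2^{\ell(j)}}.$$

These later payments thus total at most $(2q-1)\Delta\, w(F)\le2(2q-1)W\Delta$.

Altogether, the expected benefit is at most $6qW\Delta$. Averaging over random bits gives the same bound for randomized algorithms, and comparison with (1) proves the lemma. ∎

### 3.2 The Gadget

A *$(q,M,B)$-gadget of length $d$* is a line of $d$ *segments*, each consisting of $q$ parallel links, together with end-to-end paths $P(j,a)$. Here $0\le j<M$, and $a$ takes $q$ values. We require the following.

- **(G1)** For each $j$, the $q$ paths $P(j,a)$ are link-disjoint.
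- **(G2)** Any $B+1$ or fewer paths with distinct indices $j$ have a common link.

For $q=1$, a single link is a gadget for all $M$ and $B$.

**Lemma 3.** *Let $q\ge3$ be a prime power, and let $M\le q^z$ for an integer $z\ge1$. There is a $(q,M,B)$-gadget of length $2(B+1)z\,q^B$.*

*Proof.* Choose independent uniform vectors $v_{i,j}\in\mathbb F_q^B$ for $1\le i\le2(B+1)z$ and $0\le j<M$. Let $J=\{j_0,\dots,j_s\}$ be a set of indices with $s\le B$. Call $i$ *good for $J$* if the $s$ vectors $v_{i,j_t}-v_{i,j_0}$, $1\le t\le s$, are linearly independent.

These differences are uniform and stochastically independent. Hence $i$ fails to be good with probability at most

$$\sum_{t=0}^{B-1}q^{t-B}<\frac1{q-1}\le q^{-1/2}.$$

There are at most $M^{B+1}$ sets $J$. The probability that one of them has no good $i$ is less than $M^{B+1}q^{-(B+1)z}\le1$. Fix vectors for which every $J$ has a good $i$.

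Create a segment for each pair $(i,x)$ with $x\in\mathbb F_q^B$, and label its links by $\mathbb F_q$. For $a\in\mathbb F_q$, let $P(j,a)$ use the link $\langle v_{i,j},x\rangle+a$ of this segment. Property (G1) is immediate.

For (G2), consider paths $P(j_0,a_0),\dots,P(j_s,a_s)$, and take an $i$ that is good for their indices. The linear system

$$\langle v_{i,j_t}-v_{i,j_0},x\rangle=a_0-a_t\qquad(1\le t\le s)$$

has a solution $x$. All the paths use the same link of segment $(i,x)$. ∎

### 3.3 From Gadgets to Traps

**Lemma 4.** *Let $h,g\ge0$ be integers and let $L=h+g+1$. Given a $(q,qL,B)$-gadget of length $d$, there is a $(q,L)$-trap of routing requests with benefits at most $2^g$. Its network is a line of $2^hd$ segments, each with $q$ links of capacity $B$.*

*Proof.* Concatenate $2^h$ copies of the gadget, called *blocks*. For phase $\ell$, let $\ell'=\min\{\ell,h\}$, and cut the line into $2^{\ell'}$ intervals of $2^{h-\ell'}$ blocks each.

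For a round $j$ of this phase, the bundle $R(j,a)$ contains $B$ requests for each interval $I$. They have benefit $2^{\ell-\ell'}\le 2^g$ and join the two ends of $I$. Their allowed links are those of $P(j,a)$ in the blocks of $I$. The weight of each request is $2^{-\ell'}$, which is the fraction of blocks that it crosses.

Property (T1) follows from (G1), and (T2) holds with $W=B$. For (T3), let $F$ be feasible and transversal. If $B+1$ requests of $F$ crossed the same block, they would share a link by (G2). So each block is crossed by at most $B$ requests of $F$. Averaging over the blocks gives $w(F)\le B$. ∎

## 4 Lower Bounds

We treat routing requests in Section 4.1, chains in Section 4.2, and unrestricted requests in Section 4.3.

### 4.1 Routing Requests

**Theorem 5.** *Let $2\le n\le m$, $B\ge1$ and $1\le b_{\max}\le2^n$. There is a network with at most $n$ nodes and at most $m$ links, all of capacity $B$, on which every randomized algorithm for routing requests has competitive ratio $\Omega(Q\Lambda)$.*

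*Proof.* Let $g=\lfloor\log b_{\max}\rfloor$.

First apply Lemma 4 to the single-link gadget, with $q=1$ and $h=\lfloor\log(n-1)\rfloor$. The network is a path with at most $n$ nodes, and $L\ge\max\{\log n,\log b_{\max}\}$. For all $B$ and $b_{\max}$, Lemma 2 gives the lower bound

$$\tfrac1{24}\log(nb_{\max}).\tag{2}$$

This recovers the bound of [11], and it proves the theorem when $Q<2^{14}$.

Now let $Q\ge2^{14}$, so that $B\le\log n$. Let $q$ be the power of two with $Q/128<q\le Q/64$. Set $h=B$ and $L=B+g+1$, so that $\Lambda\le L\le3n$.

Since $q\ge\sqrt Q$, we have $n\le Q^{B+1}\le q^{2B+2}$, and hence $qL\le q^{2B+4}$. Lemma 3 with $z=2B+4$ gives a $(q,qL,B)$-gadget of length

$$d=4(B+1)(B+2)\,q^B\le(24q)^B .$$

The network of Lemma 4 has $2^Bd\le(48q)^B<Q^B\le n$ segments. It therefore has at most $n$ nodes and at most $qQ^B\le Q^{B+1}\le m$ links. Lemma 2 gives the ratio $qL/12=\Omega(Q\Lambda)$. ∎

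### 4.2 Necessity of the Demand Assumption

**Theorem 6.** *Let $c\ge k\ge1$ be integers and let $B=\lfloor c/k\rfloor$. Every randomized algorithm for $k$-chains, on networks with at most $n$ nodes and all link capacities equal to $c$, has worst-case competitive ratio*

$$\Omega\big(n^{1/B}\min\{B,\log n\}+\log(nkb_{\max})\big).$$

*In particular, ratio $O(\log n)$ requires $c=\Omega(k\log n)$, and ratio $(\log n)^{O(1)}$ requires $c=\Omega(k\log n/\log\log n)$.*

*Proof.* In the traps of Theorem 5, replace each request by a chain of $k$ legs that go back and forth along its path, and set all capacities to $c$. A link can carry exactly $B$ such chains, so the feasible sets do not change. Theorem 5 with $m=n^2$ and unit benefits gives the first term, and (2) gives $\Omega(\log(nb_{\max}))$.

For $\Omega(\log k)$, take a single link, and let $\kappa=\lfloor\log k\rfloor$ and $W=\lfloor c/2^\kappa\rfloor$. For $0\le\ell\le\kappa$, the only bundle of round $\ell$ has $2^\ell W$ chains of unit benefit, each crossing the link $2^{\kappa-\ell}$ times. The weight of a chain is its consumption divided by $2^\kappa$. So each bundle is feasible and has weight $W$, and each feasible set has weight at most $c/2^\kappa\le2W$. This is a $(1,\kappa+1)$-trap, and Lemma 2 applies. The largest of the three bounds is at least a third of their sum.

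Finally, if $x=(\log n)/B\ge1$, the first term equals $(2^x/x)\log n$. The two stated ratios force $x=O(1)$ and $x=O(\log\log n)$, respectively. ∎

### 4.3 Unrestricted Requests

**Theorem 7.** *For unrestricted routing requests of unit benefit, every randomized algorithm has competitive ratio*

- *(a) $\Omega(n^{1/(3B+17)}\min\{B,\log n\})$ on some directed acyclic network with at most $n$ nodes and all capacities $B$, for every $B\ge1$;*
- *(b) $\Omega(n^{1/3})$ on some undirected planar network with at most $n$ nodes, degrees at most three and unit capacities.*

By (a), ratio $O(\log n)$ requires $B=\Omega(\log n)$ also for plain directed routing.

#### 4.3.1 Proof of Theorem 7(a)

If $n^{1/(3B+17)}<64$, the claim follows from (2) on a directed path, where routes are unique. Otherwise let

$$q=\lfloor n^{1/(3B+17)}/64\rfloor,\qquad L=B+1,\qquad M=qL.$$

By Lemma 2 it suffices to construct a $(q,L)$-trap.

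**Types.** Take a row of $2^B$ abstract blocks, and in phase $\ell$ cut it into $2^\ell$ equal intervals. A *type* is a triple $(j,a,I)$, where $j$ is a round, $a\in\mathbb Z_q$, and $I$ is an interval of phase $\ell(j)$. There are $\tau=q^2(2^{B+1}-1)$ types, which we identify with the integers $\lambda=1,\dots,\tau$. Define

$$D=2^{4B}q^{B+3},\qquad Y=\mathbb Z_{D\tau}\times\mathbb Z_{D\tau^2},\qquad u_\lambda=(\lambda,\lambda^2).$$

**The network.** There is a node $(i,y,\lambda)$ for each $0\le i\le D$, each $y\in Y$ and each type $\lambda$. A *site* is a pair $(i,y)$ with $i<D$. Each site owns $q$ arcs on $2q$ new nodes, called *gates* and labeled by $\mathbb Z_q$. It also draws a block $x$ and shifts $s_0,\dots,s_{M-1}\in\mathbb Z_q$. All draws are uniform and independent.

For each site $(i,y)$ and type $\lambda=(j,a,I)$, connect $(i,y,\lambda)$ to $(i+1,y+u_\lambda,\lambda)$ as follows.

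- If $x\notin I$, add a direct arc.
- If $x\in I$, add an arc from the first node to the tail of gate $a+s_j$, and an arc from the head of that gate to the second node.

All capacities are $B$. The network is acyclic, and its number of nodes is

$$(D+1)|Y|\tau+2qD|Y|\le4D^3\tau^4\le2^{16B+6}q^{3B+17}\le(64q)^{3B+17}\le n .$$

**The bundles.** For each type $\lambda=(j,a,I)$ and each $y\in Y$, the bundle $R(j,a)$ contains $B$ requests from $(0,y,\lambda)$ to $(D,y+Du_\lambda,\lambda)$. The weight of each is the fraction of blocks that lie in $I$. Thus (T2) holds with $W=B|Y|$.

Each request has only one route. Indeed, a route passes through nodes $(i,y_i,\lambda_i)$ with $y_i=y_{i-1}+u_{\lambda_i}$, so $\sum_{i=1}^Du_{\lambda_i}=Du_\lambda$ in $Y$. On both sides the two coordinates lie in $[1,D\tau]$ and $[1,D\tau^2]$, so equality holds over the integers. Then $\sum_i(\lambda_i-\lambda)^2=0$, and every $\lambda_i$ equals $\lambda$.

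The request therefore visits the sites $(i,y+iu_\lambda)$, regardless of the random draws. Each site is visited by exactly $B$ requests of each type. A gate is used by at most one type of each round, and any other arc is used by only one type. This proves (T1).

**Property (T3).** Fix a transversal set $F$ with $w(F)>2W$. Let $F_\sigma$ be the set of its requests that visit site $\sigma$. For each $i$, the sets $F_{(i,y)}$ partition $F$, so the average of $w(F_\sigma)$ over all sites exceeds $2B$. Since $F$ is transversal, $w(F_\sigma)\le MB$ for every $\sigma$. Hence more than a $1/M$ fraction of the $D|Y|$ sites satisfy $w(F_\sigma)>B$.

At such a site, some block lies in the intervals of $B+1$ requests of $F_\sigma$. These requests come from at most $B+1$ rounds, with a single value $a_j$ for each round $j$. With probability at least $2^{-B}q^{-B}$, the site draws this block and the values $a_j+s_j$ all coincide. In that case a gate is overloaded. Since the sites are independent,

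$$\Pr[F\text{ is feasible}]<\exp\Big(-\frac{D|Y|}{M(2q)^B}\Big)\le(B+1)^{-\tau|Y|}.$$

The last inequality uses $M\le2^Bq$, $\tau\le2^{B+1}q^2$ and $\ln(B+1)\le2^{B-1}$.

Up to exchanging identical requests, there are at most $(B+1)^{\tau|Y|}$ sets $F$. By the union bound, some choice of the draws satisfies (T3). ∎

#### 4.3.2 Proof of Theorem 7(b)

We may assume $n\ge6$. Let $q=\lfloor(n/6)^{1/3}\rfloor$. Take a grid with $q$ rows and $2q^2$ columns, and attach a terminal of degree one above each column. Split each grid node into two adjacent nodes, one keeping the upper and left links and the other keeping the lower and right links. The result is planar, has degrees at most three, and has $4q^3+2q^2\le n$ nodes.

Number the terminals from left to right and the rows from top to bottom, starting at 1. For $0\le j<q$ and $1\le a\le q$, let $R(j,a)$ consist of one request, from terminal $jq+a$ to terminal $q^2+jq+(q+1-a)$.

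The requests of one round are nested. They can be routed disjointly by sending request $a$ down to row $q+1-a$, across, and up.

The terminals of two requests from different rounds alternate on the outer face, so their routes share a non-terminal node. Each route uses two of the at most three links at that node, so the routes share a link. A feasible transversal set therefore has at most one request. We have a $(q,1)$-trap with $W=1$, and Lemma 2 applies. ∎

## 5 Upper Bounds

In this section we match Theorem 5, and then show that it depends on unpredictable departures.

**Theorem 8.** *Consider a directed or undirected network with at most $n$ nodes, at most $m$ links ($m\ge n$) and capacities at least $B$. Given $b_{\max}$, there is a randomized algorithm for routing requests whose expected benefit in each step is $\Omega(1/(Q\Lambda))$ times the benefit of $\mathrm{OPT}_f$ in that step.*

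### 5.1 Online Resource Allocation with Prices

The following lemma is the argument of [1, 7, 11], with a separate base for each resource. Each resource $e$ has an integer capacity $c_e\ge1$. Each request has a benefit in $[1,\nu]$ and a family of allowed resource sets. It is served by one unit of each resource in one of these sets.

**Lemma 9.** *Suppose that numbers $p_e\ge1$ satisfy $\sum_{e\in P}1/p_e\le2$ for every allowed set $P$. Let $\theta_e=1+\nu p_e$ and $\gamma=\max_ec_e(\theta_e^{1/c_e}-1)$. There is a deterministic algorithm that is $(1+3\gamma)$-competitive against $\mathrm{OPT}_f$ in each step.*

*Proof.* When $f_e$ units of $e$ are in use, its price is $y_e=(\theta_e^{f_e/c_e}-1)/p_e$. As long as some standby request $r$ has an allowed set of total price below $b_r$, accept it on that set. A full resource has price $\nu$, so the capacities are respected.

Fix a step. Let $A$ be the set of served requests, and let $b(A)$ be its total benefit. Every allowed set of a standby request costs at least the benefit of that request. Hence $\mathrm{OPT}_f$ earns at most $b(A)+\sum_ec_ey_e$.

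Now insert the requests of $A$ into an empty system, in the order of their acceptance and on their assigned sets. The prices seen by $r$ are no higher than when it was actually accepted. Inserting $r$ on $P$ therefore raises $\sum_ec_ey_e$ by

$$\sum_{e\in P}c_e(\theta_e^{1/c_e}-1)\Big(y_e+\frac1{p_e}\Big)\le\gamma(b_r+2)\le3\gamma b_r .$$

The insertions end at the current prices, so $\sum_ec_ey_e\le3\gamma\, b(A)$. ∎

### 5.2 Proof of Theorem 8

Let $\beta=\min\{B,\lceil\log n\rceil\}$ and $\nu=2^\beta$. Divide the requests into $1+\lfloor(\log b_{\max})/\beta\rfloor$ classes, where class $i$ has benefits in $[\nu^i,\nu^{i+1})$. Within each class, rescale the benefits to $[1,\nu]$.

Call a link *narrow* if its capacity is exactly $B$. Call a simple path *short* if it has at most $Q^B$ narrow links, and *long* otherwise. We give two deterministic algorithms for each class. We use the facts that, for $\theta>1$, the function $c(\theta^{1/c}-1)$ decreases in $c$ and is at most $\theta^{1/c}\min\{c,\ln\theta\}$.

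**Short paths.** Apply Lemma 9, allowing only short paths. Set $p_e=Q^B$ for narrow links and $p_e=n$ for the others.

Since $\theta_e\le2\nu p_e$, a narrow link satisfies $\theta_e^{1/B}\le4Q$. Any other link has $c_e\ge B+1$ and satisfies $\theta_e^{1/(B+1)}\le2n^{1/(B+1)}\le2Q$. In both cases $\min\{B+1,\ln\theta_e\}\le3\beta$. Thus $\gamma\le12Q\beta$. The algorithm earns at least $1/(37Q\beta)$ times what $\mathrm{OPT}_f$ earns from this class on short paths.

**Long paths.** If a long path exists, then $Q^B<n$, and so $Q^{B+1}=m$. The narrow links have total capacity at most $mB$. Hence $\mathrm{OPT}_f$ sends at most $mB/Q^B=QB$ units of flow on long paths.

Apply Lemma 9 to one virtual resource of capacity $B$, with $p_e=1$, and to all requests of the class that have an allowed path. At most $B$ requests are served at a time, so they can be routed on any allowed paths. Here $\gamma\le8\beta$. The long-path flow of $\mathrm{OPT}_f$, divided by $Q$, is feasible for the virtual resource. So this algorithm earns at least $1/(25Q\beta)$ times what $\mathrm{OPT}_f$ earns from this class on long paths.

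Finally, choose a class and one of its two algorithms uniformly at random, and leave all other requests in standby. In each step the ratio is at most

$$2\Big(1+\frac{\log b_{\max}}\beta\Big)\cdot37Q\beta=O(Q\Lambda).\qquad∎$$

If $b_{\max}=1$ and $m\ge n^{1+1/B}$, there is one class and there are no long paths. In that case a deterministic algorithm attains the optimal randomized ratio up to a constant factor.

### 5.3 Predictable Departures

**Theorem 10.** *For arbitrary capacities, demands and processing plans, with positive integer benefits, there are randomized algorithms with the following ratios against $\mathrm{OPT}_{\rm int}$. They need not run in polynomial time.*

- *(a) $2(1+\log H)$, if all requests depart together and every feasible set has total benefit at most a known $H\ge1$.*
- *(b) $12\log(T+1)$, if each request announces its duration on arrival and all durations are at most a known $T$.*

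*Proof.* (a) Choose $i\in\{0,\dots,\lfloor\log H\rfloor\}$ uniformly. Wait until some feasible set of active requests has benefit at least $2^i$. Accept that set and nothing else. Consider a step in which $\mathrm{OPT}_{\rm int}$ earns $v\ge1$. With probability at least $1/(1+\log H)$ we have $2^i\le v<2^{i+1}$, and then the algorithm earns at least $v/2$.

(b) Put a request in class $i$ if its duration lies in $[2^{i+1}-1,\,2^{i+2}-2]$. There are $C=\lfloor\log(T+1)\rfloor$ classes, starting from $i=0$. For class $i$, divide time into consecutive windows of $2^i$ steps. Let $V_{i,s}$ be the largest benefit of a feasible set of class-$i$ requests that are active throughout window $s$. Such a set can be determined in the first step of the window.

Choose a class $i$ and a residue modulo 4 uniformly. At the start of each window $s$ with that residue, accept a set attaining $V_{i,s}$. Its members leave before window $s+4$ starts, so the capacities are respected. The expected benefit is at least $\frac1{4C}\sum_{i,s}2^iV_{i,s}$.

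The lifetime of a class-$i$ request contains a whole window. If the request is active at some step of window $s$, it is therefore active throughout window $s-1$, $s$ or $s+1$. In such a step, $\mathrm{OPT}_{\rm int}$ earns at most $V_{i,s-1}+V_{i,s}+V_{i,s+1}$ from class $i$. Summing over steps and classes gives $\mathrm{OPT}_{\rm int}\le3\sum_{i,s}2^iV_{i,s}$. ∎

For routing requests and uniform capacity $B$, one may take $H=mBb_{\max}$. Inputs whose requests all leave together, as in the lower bound of [11], thus cannot prove more than $O(\log(mBb_{\max}))$ against an integral optimum.

The inputs of Theorem 5 last fewer than $q2^L\le2nb_{\max}$ steps. Announcing their durations would therefore reduce the ratio from $\Omega(Q\Lambda)$ to $O(\log(nb_{\max}))$.
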